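# EigenGame with Inexact Players: 2k−1 Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

EigenGame casts principal component analysis (PCA) as a $k$-player game whose unique strict Nash equilibrium consists of the top $k$ components. Algorithms reach only approximate equilibria, and we determine how much of this characterization survives for them. For every $k\ge3$ and every $\epsilon>0$, we construct a game in which $2k-2$ players each earn a $1-\epsilon$ fraction of their best-response utility, yet all are orthogonal to the $k$th component. One more player always suffices, at an accuracy that does not depend on the condition number or the dimension. The proof rests on a covering inequality: nearly rational players can cover a direction twice, but essentially no more. We also find, up to absolute constants, the accuracy that the original $k$ players need.

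## 1 Introduction

The *principal components* of a dataset $X$ are the eigenvectors $v_1,v_2,\dots$ of $M=X^\top X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Most algorithms keep their estimates apart by orthogonalizing them. EigenGame (Gemp et al., 2021) uses incentives instead. Each estimate belongs to a player, who is paid for variance and charged for correlation with earlier players, its *parents*. No central step is needed, so players can run on separate devices. If each plays an exact best response, player $i$ chooses $\pm v_i$.

Exact best responses are not available in practice. The error analysis of Gemp et al. tightens the required accuracy at every level of the hierarchy. For angular error $\theta$, gaps $g_i=\lambda_i-\lambda_{i+1}$ and warm starts, it gives
$$\mathcal O\Big(k\Big[\frac{(k-1)!}{\theta}\prod_{i\le k}\frac{16\lambda_1}{g_i}\Big]^2\Big)$$
iterations. Orthogonalization is far more forgiving. There, $k$ steps that are each within a factor $1-\epsilon$ of optimal capture a $1-\epsilon$ fraction of the optimal variance, for every $M$ (Jambulapati et al., 2024). How much of the difference comes from the analysis, and how much from the game?

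We show that the factorial comes from the analysis, and that the game has a different obstruction. Slightly correlated parents leave some utility inside the subspace that they already span. A child may prefer this leftover to a new component. We call such a child a *ghost*. Our contributions are:

- An $\epsilon$-Nash equilibrium, for arbitrarily small $\epsilon$, in which $2k-2$ players all miss $v_k$ (Theorem 2.1).
- A matching guarantee for $2k-1$ players at every condition number (Theorem 2.2).
- Bounds for fixed $\epsilon$: the worst-case number of players spent per component tends to 2 as $\epsilon\to0$ and to 3 as $\epsilon\to1$ (Theorem 2.3).
- The accuracy needed by exactly $k$ players, within absolute constants for each matrix with mild spectral decay (Theorem 4.1).

These are statements about equilibria. They hold however the players arrive there, whether by sequential, parallel or stochastic updates.

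## 2 PCA as an Inexact Eigen-Game

Throughout, $M\in\mathbb R^{d\times d}$ is positive definite and $k<d$. We write
$$E_r=\operatorname{span}(v_1,\dots,v_r),\qquad \kappa=\lambda_1/\lambda_k,\qquad \gamma_i=g_i/\lambda_i,\qquad \Gamma=\min_{i\le k}\gamma_i/i .$$
There are $n$ players. Player $i$ chooses a unit vector $\hat v_i$, with Rayleigh quotient $\rho_i=\hat v_i^\top M\hat v_i$, and receives the utility of Gemp et al. (2021):
$$u_i=\hat v_i^\top M_i\hat v_i,\qquad M_i=M-\sum_{j<i}\frac{M\hat v_j\hat v_j^\top M}{\rho_j}.\tag{1}$$
Its best-response value is $\mu_i=\lambda_{\max}(M_i)$. These values are nonincreasing in $i$, and interlacing gives $\mu_i\ge\lambda_i$ for $i\le d$.

For $0\le\epsilon<1$, a move is *admissible* if $u_i\ge(1-\epsilon)\mu_i>0$. Positivity is automatic for $i\le d$. A profile is an *$\epsilon$-Nash equilibrium* if every move is admissible. Every prefix of an $\epsilon$-Nash equilibrium is again one. So is its extension by an exact best response, provided $\mu_{n+1}>0$.

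**Outline of derivation.** We first rewrite the game as a covering problem. An example then shows that directions can be covered twice at almost no cost. The theorems make the count exact.

**The game as a covering problem.** Put
$$P=M^{-1},\qquad w_i=M^{1/2}\hat v_i/\sqrt{\rho_i},\qquad S_i=\sum_{j<i}w_jw_j^\top .$$
The map $\hat v_i\mapsto w_i$ is a bijection of the unit sphere that preserves each $E_r$. The inner product $\langle w_i,w_j\rangle$ is the correlation between the scores $X\hat v_i$ and $X\hat v_j$. In these coordinates,
$$M_i=M^{1/2}(I-S_i)M^{1/2},\qquad u_i=\frac{1-w_i^\top S_iw_i}{w_i^\top Pw_i}.\tag{2}$$
A direction $w$ thus remains profitable until its *cover* $w^\top S_iw$ reaches 1. Exact play covers each component exactly once, which leaves no margin for error.

**Twins.** Let $\lambda_a=\epsilon^{a-1}$. Player 1 chooses $v_1$. For $a\ge2$, players $2a-2$ and $2a-1$ choose $w=(v_a\pm v_{a-1})/\sqrt2$. Before this pair moves, $S_i=\operatorname{diag}(2,\dots,2,1,0,\dots)$ with the 1 in position $a-1$. Both therefore have $\mu_i\le\lambda_a$, and by (2) both earn $\lambda_a/(1+\epsilon)$. This is an $\epsilon$-Nash equilibrium. The pair's vectors are $\hat v\propto v_a\pm\sqrt\epsilon\,v_{a-1}$, so every component after the first is reported twice. The two copies have uncorrelated scores, and the second pays nothing for the first.

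A refinement wastes one more player and needs only a polynomial condition number.

**Theorem 2.1 ($2k-2$ players are not enough).** *Let $3\le k<d$ and $0<\epsilon<1$. There is a matrix $M$ with distinct eigenvalues, $\gamma_k\ge\frac12$ and $\kappa=(4k/\epsilon)^2$, and an $\epsilon$-Nash equilibrium of $2k-2$ players, in which every $\hat v_i$ is orthogonal to $v_k$.* See Appendix A.

**Theorem 2.2 ($2k-1$ players are enough).** *Let $\gamma_k>0$, $0<\theta\le1$ and $\epsilon\le10^{-6}\theta^2\gamma_k^5/k^4$. In every $\epsilon$-Nash equilibrium of $2k-1$ players, the span of the $\hat v_i$ contains a vector within angle $\theta$ of $v_k$. Moreover, the $k$th Ritz value of this span is at least $\lambda_k/(1+\theta^2)$.* See Appendix C.

The Ritz values and vectors of a subspace are the eigenpairs of the compression of $M$ to it. Neither $\kappa$ nor $d$ appears in Theorem 2.2, and the eigenvalues above $\lambda_{k+1}$ may repeat. For small $\epsilon$, the matrix of Theorem 2.1 meets its hypotheses, so $2k-1$ is the exact count.

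The accuracy in Theorem 2.2 depends on $k$. The next result shows that it must, and bounds the loss when $\epsilon$ is fixed.

**Theorem 2.3 (Fixed accuracy).** *Let $0<\epsilon<1$.*

*(a) For every $M$ and $1\le r<d$, at most $\min\{3,\,2+4\sqrt\epsilon\}\,r$ players of an $\epsilon$-Nash equilibrium have $\mu_i\ge3\lambda_{r+1}/(1-\epsilon)$.*

*(b) For infinitely many $r$, there is a matrix with an $\epsilon$-Nash equilibrium of at least $(2+\epsilon/7)r$ such players, all inside $E_r$. If $\epsilon\ge1-\frac1{3m-1}$ for an integer $m\ge1$, the factor $2+\epsilon/7$ can be replaced by any number below $3-\frac1m$.*

Part (a) is proved in Appendix B and part (b) in Appendix A.

Part (a) gives a guarantee for arbitrarily crude play. With $n=\lfloor\min\{3,2+4\sqrt\epsilon\}r\rfloor$ players we have $\mu_{n+1}<3\lambda_{r+1}/(1-\epsilon)$, since otherwise one more player could be added. By (1), every unit vector orthogonal to $M\hat v_1,\dots,M\hat v_n$ has variance at most $\mu_{n+1}$.

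## 3 Method

**A falling price.** Once ghosts appear, the profile is far from the exact equilibrium, so we cannot perturb around it. We follow the matrix $H=S+tP$ as a price $t$ falls from $\lambda_1$ toward 0. While $t$ falls, the eigenvalues of $H$ drift down. By (2), the smallest reaches 1 exactly when $t=\mu_i$. Player $i$ then moves, and an exact best response raises that eigenvalue from 1 to 2.

This suggests that no direction ends with cover above 2. The difficulty is that $S$ and $P$ do not commute and that $P$ may be arbitrarily ill conditioned. We handle both with the potential
$$\Phi(S,t)=\operatorname{Tr}\big[f(S+tP)-f(tP)-f'(tP)S\big],\qquad f(x)=(x-2)_+^2 .\tag{3}$$
It cannot grow while $t$ falls, and an admissible move increases it by at most $2\epsilon/(1-\epsilon)$.

**Theorem 3.1 (Covering inequality).** *For every $M$ and every $\epsilon$-Nash equilibrium of $n$ players, the eigenvalues $\sigma_1,\dots,\sigma_n$ of the correlation matrix $[\langle w_i,w_j\rangle]$ satisfy*
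$$\sum_i(\sigma_i-2)_+^2\le\frac{2n\epsilon}{1-\epsilon}.$$
See Appendix B.

**Adding players.** Theorem 2.2 suggests running the unchanged game with $2k-1$ players and returning the top $k$ Ritz vectors of their span. Let $\gamma=\min_{i\le k}\gamma_i>0$ and $\epsilon\le10^{-6}\theta^2\gamma^5/k^4$. Applying the theorem to prefixes shows that the $i$th Ritz value is at least $(1-\theta^2)\lambda_i$ for all $i\le k$. By Lemma D.1, the angle between the $i$th Ritz vector and $v_i$ has sine at most $3\theta\sqrt{k/\gamma}$.

**Doubling the penalty.** Alternatively, one can supply the missing margin. Let $\theta_i\in[0,\pi/2]$ denote the angle between $\hat v_i$ and $\pm v_i$.

**Proposition 3.2.** *Multiply the sum in (1) by 2. If $\Gamma>0$ and $k\epsilon\le1/37$, every $\epsilon$-Nash equilibrium of the resulting $k$-player game has $\sin\theta_i\le3\sqrt{\epsilon/\Gamma}$ for all $i$.* See Appendix D.

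## 4 Convergence of EigenGame with k Players

We return to the original utilities and to exactly $k$ players. The accuracy that they need is
$$\epsilon_0=\min\Big\{\frac1{k\kappa^2},\ \Gamma\Big\}.$$
The first term keeps ghosts out, and the second separates neighboring eigenvalues.

**Theorem 4.1 (Accuracy threshold).** *Assume $\Gamma>0$.*

*(a) If $\epsilon\le10^{-4}/(k\kappa^2)$, every $\epsilon$-Nash equilibrium has $\sin\theta_i\le8\sqrt{\epsilon/\Gamma}$ for all $i\le k$. In particular, $\epsilon\le10^{-4}\epsilon_0$ gives $\sin\theta_i\le0.08$.*

*(b) Let $k\ge3$ and $\lambda_{\lceil k/2\rceil}\ge2\lambda_k$. If $32\epsilon_0\le\epsilon<1$, some $\epsilon$-Nash equilibrium has $\theta_i=\pi/2$ for some $i\le k$.*

See Appendix D.

Part (b) holds for each matrix with the stated decay. In part (a), one accuracy serves all players, so nothing compounds along the hierarchy. This yields a rate for the sequential algorithm of Gemp et al. (2021), in which each player in turn repeats
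$$\hat v_i\leftarrow\operatorname{normalize}\big(\hat v_i+2\alpha_i(M_i-u_iI)\hat v_i\big).\tag{4}$$

**Corollary 4.2.** *Let $g=\min_{i\le k}g_i>0$, $0<\alpha_i\le1/(6\lambda_i)$ and $\theta,p\in(0,1)$. Start the players independently and uniformly on the sphere. Then $\mathcal O\big(\frac1{\alpha_ig_i}\log\frac{d\lambda_1}{pg\theta}\big)$ iterations for each player $i$ give $\max_i\theta_i\le\theta$ with probability at least $1-p$.* See Appendix D.

With the largest allowed steps, the total is $\sum_i1/\gamma_i$ times a logarithm. The factor $1/(\alpha_ig_i)$ is needed even with exact parents. In that case a step of (4) multiplies the ratio of the $v_{i+1}$ and $v_i$ coordinates by at least $1-2\alpha_ig_i$.

## 5 Related Work

Later versions of EigenGame bound the error that passes from parents to a child (Gemp et al., 2022a,b). Liao et al. (2025) prove convergence of a parallel deflation scheme that has its own game. To our knowledge, no earlier work gives lower bounds for approximate equilibria of these games or counts the players that they require.

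Each penalty in (1) is a Schur complement deflation of $M$ in the sense of Mackey (2008), who observed that deflating by inexact eigenvectors can bring old directions back. For Hotelling's deflation, Liao et al. (2023) give error bounds that grow exponentially with the number of steps. Lin, Lu and Bai (2021), following Parlett (1998), prove backward stability when the residuals are small compared with the separation created by the shifts. Our proof of Theorem 4.1(a) uses their device of comparing two residual equations and summing in Frobenius norm. Proposition 3.2 is in the spirit of their advice to shift further. These analyses keep the computed vectors nearly orthogonal. Theorems 2.1–2.3 and 3.1 concern the regime in which orthogonality is lost altogether.

Deflation by projection is analyzed by Allen-Zhu and Li (2016) and Jambulapati et al. (2024). It enforces orthogonality and so has no ghosts. We borrow that word from the repeated eigenvalues of the Lanczos method in finite precision (see Parlett, 1998).

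The factor 3 in Theorem 2.3 comes from the second-moment argument of Welch (1974). The potential (3) is a Bregman matrix divergence (see Dhillon and Tropp, 2007). Alternating rank-one updates with a moving shift recalls the barrier method of Batson, Spielman and Srivastava (2012).

## 6 Examples

**A synthetic spectrum.** Gemp et al. (2021) test on 50 eigenvalues that decay geometrically from 1000 to 1. For $k=49$, this gives $1/(k\kappa^2)\approx2.7\cdot10^{-8}$ and $\Gamma\approx2.7\cdot10^{-3}$. By Theorem 4.1(b), some $10^{-6}$-Nash equilibrium has a player orthogonal to its component. With the penalty doubled, every $10^{-6}$-Nash equilibrium has $\sin\theta_i<0.06$ for all $i$.

**Random initialization.** Ghosts do not require adversarial errors.

**Proposition 6.1.** *Let $2\le r<d$. Fix the eigenvectors and $\lambda_1,\dots,\lambda_r$, and multiply the other eigenvalues by $\eta$. Let the first $r$ players run (4) with any fixed step sizes and iteration counts. For almost every initialization, the distance from $E_r$ to every best response of player $r+1$ tends to 0 as $\eta\to0$.* See Appendix A.

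**Other games.** In the constructions for Theorem 2.3(b), every player chooses an exact eigenvector of $M$. For such parents, the utilities of Gemp et al. (2022a) and Liao et al. (2025) coincide with (1). That lower bound therefore holds for their games too.

## 7 Conclusion

Replacing orthogonalization by the EigenGame penalty has a precise cost. Either the players' accuracy improves with the squared condition number, or their number rises from $k$ to $2k-1$. Several questions remain open.

**Accuracy.** The exponents in Theorem 2.2 are probably not optimal. For small fixed $\epsilon$, we place the number of players per component only between $2+\epsilon/7$ and $2+4\sqrt\epsilon$.

**Dynamics.** We do not bound the time that parallel or minibatch updates take to reach an $\epsilon$-Nash equilibrium. We also do not know how many ghosts a typical run produces.

## A Lower Bound Proofs

All appendices use the eigenbasis of $M$, so $S_{aa}=v_a^\top Sv_a$. In the two constructions below, moves are specified through $w_i$ and evaluated by (2).

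### A.1 Proof of Theorem 2.1

Let $q=k-2$ and $\eta=\epsilon/(4k)\le1/12$. Take $\lambda_1=\dots=\lambda_q=1$, $\lambda_{k-1}=\eta$ and $\lambda_k=\eta^2$. Take the remaining eigenvalues distinct and at most $\eta^2/2$. Play has four stages.

*Stage 1.* The first $q$ players choose unit vectors in $E_q$ with pairwise inner products $2\eta$. Each has $u_i\ge1-4q\eta^2$ and $\mu_i\le1$. On $E_q$, the resulting $S$ has the eigenvalues of their Gram matrix. These are $1+b$ with $b=2(q-1)\eta$, at some unit vector $z$, and $1-2\eta$ on $E_q\cap z^\perp$.

*Stage 2.* The next $q-1$ players choose an orthonormal basis of $E_q\cap z^\perp$. Each earns $2\eta>\lambda_{k-1}$, so these are exact best responses. Now $S\succeq I$ on $E_q$, and all later players have $\mu_i\le\eta$.

*Stage 3.* Two players choose $cz\pm sv_{k-1}$, where $c^2=\frac12+\eta$ and $s^2=\frac12-\eta$. These vectors have inner product $2\eta$. Both players therefore satisfy
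$$\frac{u_i}\eta\ge\frac{s^2-bc^2-4\eta^2}{s^2+\eta c^2}\ge1-\frac{(b+\eta)c^2+4\eta^2}{s^2}\ge1-3q\eta,$$
where we used $c^2/s^2\le7/5$ and $4\eta^2/s^2\le4\eta/5$.

*Stage 4.* Stage 3 added $2c^2zz^\top+(1-2\eta)v_{k-1}v_{k-1}^\top$ to $S$. So $v_{k-1}$ is an eigenvector of the next $M_i$, with eigenvalue $2\eta^2>\lambda_k$. That matrix is negative semidefinite on $E_q$. Hence $v_{k-1}$ is an exact best response, and the last player chooses it.

There are $q+(q-1)+2+1=2k-2$ players. All lie in $E_{k-1}$, and all have $u_i\ge(1-\frac34\epsilon)\mu_i>0$. For fixed vectors $\hat v_i$, both $u_i$ and $\mu_i$ are continuous in $M$. We can therefore lower $\lambda_2,\dots,\lambda_q$ slightly to make the eigenvalues distinct. ∎

### A.2 Proof of Theorem 2.3(b)

Let $\lambda_1=\dots=\lambda_r=1$. Any $w_i\in E_r$ with $w_i^\top S_iw_i\le\epsilon$ is admissible, because $u_i\ge1-\epsilon$ and $\mu_i\le1$. The utilities below are positive and do not depend on $\lambda_{r+1}$. We choose $\lambda_{r+1}$ last, so small that they all exceed $3\lambda_{r+1}/(1-\epsilon)$.

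*First construction.* Let $N$ be a power of 2, large enough that $j=\lceil\epsilon N/7\rceil$ satisfies $6j<\epsilon N$. Let $O$ be an $N\times N$ orthogonal matrix with entries $\pm N^{-1/2}$, and put $r=N-2j$. For small $\eta>0$ define
$$\sigma_a=\begin{cases}1-\eta,&a\le r-j,\\ 3+\eta(r-j)/j,&r-j<a\le r,\\ 0,&r<a\le N.\end{cases}$$
These numbers sum to $N$. So $w_i=\sum_{a\le r}\sqrt{\sigma_a}\,O_{ia}v_a$, for $i\le N$, are unit vectors with Gram matrix $C=O\operatorname{diag}(\sigma)O^\top$. Moreover,
$$w_i^\top S_iw_i\le\big((C-I)^2\big)_{ii}=\frac1N\sum_{a\le N}(\sigma_a-1)^2 .$$
The right side tends to $6j/N<\epsilon$ as $\eta\to0$, so these $N$ moves are admissible for small $\eta$. After them, $S$ is diagonal with entries $\sigma_a$. The vectors $v_1,\dots,v_{r-j}$ are then successive exact best responses, each worth $\eta$. The number of players is $N+r-j=2r+j\ge(2+\epsilon/7)r$.

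*Second construction.* Let $\ell=3m-1$ and $r=(B-1)m+\ell$. In round $b=0,\dots,B-1$, a group of $\ell$ players chooses an orthonormal basis of the window $\operatorname{span}(v_{bm+1},\dots,v_{bm+\ell})$. Each round adds the projector onto its window to $S$.

A window shares $2m-1$ coordinates with the previous one, $m-1$ with the one before that, and none with earlier ones. At the start of a round, $S$ therefore has trace at most $\ell-1$ on the window. Every real symmetric matrix has constant diagonal in some orthonormal basis, and the group chooses such a basis. Each member then has $w_i^\top S_iw_i\le1-1/\ell\le\epsilon$. Finally, $n/r=B\ell/r\to3-1/m$ as $B\to\infty$. ∎

### A.3 Proof of Proposition 6.1

Without normalization, (4) is the homogeneous rational map
$$x\mapsto x+2\alpha_i\Big(M_i-\frac{x^\top M_ix}{x^\top x}I\Big)x .$$
The outputs $x_1,\dots,x_r$ are thus rational functions of $\eta$ and the starting vectors. Set $\eta=0$. If all players start at $v_1$, they stay there, and $x_1^\top Mx_2$ and all denominators are nonzero. The same quantities are then nonzero for almost every start.

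For such a start, $M_{r+1}$ is continuous at $\eta=0$. Its value there is $M^{1/2}(I-S)M^{1/2}$, where $w_1,\dots,w_r\in E_r$ and $\langle w_1,w_2\rangle\ne0$. Thus $\operatorname{Tr}S=r<\operatorname{Tr}S^2$, so $S$ has an eigenvalue below 1 on $E_r$. The limiting matrix therefore has a positive top eigenvalue, and the corresponding eigenspace lies in $E_r$. Every limit point of best responses belongs to that eigenspace. ∎

## B Covering Proof

### B.1 Generalities

Fix an $\epsilon$-Nash equilibrium of $n$ players and put $\bar\epsilon=\epsilon/(1-\epsilon)$. By (2),
$$S_i+tP\succeq I\iff t\ge\mu_i .\tag{5}$$
Since $w_i^\top Pw_i=1/\rho_i$ and $\rho_i\ge u_i\ge(1-\epsilon)\mu_i$, we also have
$$w_i^\top(S_i+\mu_iP-I)w_i=\frac{\mu_i-u_i}{\rho_i}\le\bar\epsilon .\tag{6}$$

### B.2 Theorems and Proofs

Lemma B.1 below shows that $\Phi$ cannot grow while $t$ falls. Lemma B.2 bounds its growth at a move. We start from $\Phi(0,\mu_1)=0$ and apply the two lemmas alternately, using (5) and (6) to check the hypotheses of the second with $H=S_i+\mu_iP$. For $S=S_{n+1}$ this gives
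$$\Phi(S,t)+\sum_{i\le n}w_i^\top f'(\mu_iP)w_i\le2n\bar\epsilon\qquad(0\le t\le\mu_n).\tag{7}$$

**Proof of Theorem 3.1.** Take $t=0$ in (7). We have $f'\ge0$ and $\Phi(S,0)=\operatorname{Tr}f(S)$. The correlation matrix has the same nonzero eigenvalues as $S$. ∎

We need one more consequence of (7). By Jensen's inequality,
$$\Phi(S,t)\ge\sum_a\big[f(S_{aa}+t/\lambda_a)-f(t/\lambda_a)-f'(t/\lambda_a)S_{aa}\big].$$
Each term is nonnegative by convexity. When $t\le2\lambda_a$, the term equals $(S_{aa}+t/\lambda_a-2)_+^2$. Cauchy–Schwarz now yields
$$\sum_{a\le r}S_{aa}\le\sum_{a\le r}\Big(2-\frac t{\lambda_a}\Big)+\sqrt{2nr\bar\epsilon}\qquad\big(0\le t\le\min\{\mu_n,2\lambda_r\}\big).\tag{8}$$

**Proof of Theorem 2.3(a).** The players in question form a prefix, whose length we call $n$. Each has $u_i\ge3\lambda_{r+1}$. Put $y=\sum_{a\le r}S_{aa}$ and note that $\operatorname{Tr}S=n$. By (2),
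$$\frac{y^2}r\le\operatorname{Tr}S^2=n+2\sum_iw_i^\top S_iw_i=3n-2\sum_iu_i\,w_i^\top Pw_i\le3n-6(n-y).$$
Hence $3n\le6y-y^2/r\le9r$, so $n\le3r$. This settles the case $\epsilon\ge1/16$.

Let $\epsilon<1/16$. For $a>r$ we have $f'(\mu_i/\lambda_a)\ge2$, so (7) gives $n-y\le n\bar\epsilon$. Combining this with (8) at $t=0$ and with $n\le3r$,
$$n\le\big(2+\sqrt{6\bar\epsilon}+3\bar\epsilon\big)r\le(2+4\sqrt\epsilon)r.\qquad∎$$

**Lemma B.1.** *For fixed $S$, the function $t\mapsto\Phi(S,t)$ is nondecreasing on $[0,\infty)$.*

*Proof.* The function is continuous, and it is differentiable except at the points $t=2\lambda_a$. Its derivative is
$$\sum_a\frac1{\lambda_a}\Big[v_a^\top f'(S+tP)v_a-f'(t/\lambda_a)-f''(t/\lambda_a)S_{aa}\Big].$$
The function $f'(x)=2(x-2)_+$ is convex. By Jensen's inequality, the first term in the bracket is at least $f'(S_{aa}+t/\lambda_a)$. A convex function lies above its tangents, so each bracket is nonnegative. ∎

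**Lemma B.2.** *Let $H\succeq I$ and let $w$ be a unit vector with $w^\top Hw\le1+\bar\epsilon$. Then $\operatorname{Tr}f(H+ww^\top)-\operatorname{Tr}f(H)\le2\bar\epsilon$.*

*Proof.* Write $f(x)=(x-2)^2-\phi(x)$ with $\phi(x)=(2-x)_+^2$. The trace of the quadratic part changes by $2w^\top(H-2I)w+1\le2\bar\epsilon-1$. The old and new eigenvalues interlace as $h_1\le h_1'\le h_2\le\dots\le h_d'$. Since $\phi$ is nonnegative and nonincreasing,
$$\sum_a\phi(h_a)-\sum_a\phi(h_a')\le\phi(h_1)\le1 .$$
Add the two bounds. ∎

## C Sufficiency Proof

The proof of Theorem 2.2 counts cover. Inequality (8) limits the cover of the top $k$ directions. We also need the lower directions to receive almost none, even when their eigenvalues are only slightly below the price. For an $\epsilon$-Nash equilibrium of $n$ players, define the *leak*
$$L=\sum_{i\le n}\sum_{a>k}\frac{\mu_i}{\lambda_a}\langle w_i,v_a\rangle^2 .$$
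Lemma C.1 below bounds it.

**Proof of Theorem 2.2.** Put $\gamma=\gamma_k$ and $\tau=(1-\gamma/2)\lambda_k\ge\lambda_k/2$. Then $\lambda_{k+1}\le(1-\gamma/2)\tau$. Consider any $\epsilon$-Nash equilibrium with $n\le2k$ and $\mu_n\ge\tau$. Lemma C.1, with $\delta=\gamma/2$ and $\bar\epsilon\le2\epsilon$, gives
$$L\le432\,(2k)^4(2\epsilon)(2/\gamma)^4\le\theta^2\gamma/4 .\tag{9}$$

We claim that $\mu_{2k}<\tau$. Otherwise, add a $2k$th player who responds exactly. By (8) at $t=\tau$ and by (9),
$$2k=\operatorname{Tr}S_{2k+1}\le2k-\frac\tau{\lambda_k}+2k\sqrt{\bar\epsilon}+L\le2k-\frac12+\frac1{100}+\frac14,$$
which is impossible.

Now keep only the $n\le2k-1$ players with $\mu_i\ge\tau$. Let $W=[w_1,\dots,w_n]$, and let $W_+$ consist of its first $k$ rows. Since $\mu_{n+1}<\tau$, (5) gives $WW^\top\succeq I-\tau P$. In particular, $W_+W_+^\top\succeq(\gamma/2)I$. For $y\in\mathbb R^k$ put
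$$c=W_+^\top(W_+W_+^\top)^{-1}y,\qquad x=P^{1/2}Wc .$$
Then $\|c\|^2\le2\|y\|^2/\gamma$, and $x$ lies in the span of the $\hat v_i$. The first $k$ coordinates of $x$ are $y_a/\sqrt{\lambda_a}$. By Cauchy–Schwarz and (9), the remaining coordinates have squared norm at most
$$(L/\tau)\|c\|^2\le\theta^2\|y\|^2/\lambda_k .$$

Taking $y=(0,\dots,0,1)$ gives $\tan\angle(x,v_k)\le\theta$. For general $y$, we have $x^\top Mx\ge\|y\|^2$ and $\|x\|^2\le(1+\theta^2)\|y\|^2/\lambda_k$. These vectors $x$ form a $k$-dimensional space, so the Ritz bound follows from the Courant–Fischer theorem. ∎

**Lemma C.1 (Leak bound).** *Let $0<\delta<1$, $\lambda_{k+1}\le(1-\delta)\mu_n$ and $\bar\epsilon\le\delta/(4n^2)$. Then $L\le432\,n^4\bar\epsilon/\delta^4$.*

*Proof.* Theorem 3.1 gives $0\preceq S_i\preceq3I$ for all $i$. We follow the pair $(S,t)$, starting from $(0,\mu_1)$. At $t=\mu_i$, the matrix $S$ jumps from $S_i$ to $S_{i+1}$, and then $t$ falls to $\mu_{i+1}$. We stop at the $n$th jump. By (5), $A=S+tP-I\succeq0$ throughout.

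Fix $a>k$ and define
$$h=t/\lambda_a,\quad s=h-1,\quad\xi=Sv_a,\quad\zeta=(A+sI)^{-1}\xi,\quad Z=\frac{s^2}h\|\zeta\| .$$
Note that $h>1$ and $s\ge s/h\ge\delta$.

*While $t$ falls.* We have $t\,\partial_t(A+sI)=tP+hI=(A+sI)+(2I-S)$ and $\|2I-S\|\le2$. Therefore $\|t\,\partial_t\zeta\|\le(1+2/s)\|\zeta\|$. On the other hand, $t\,\partial_t\log(s^2/h)=1+2/s$. So $Z$ is nondecreasing in $t$, and it cannot grow while $t$ falls.

*At a move.* Write $w=w_i$ and $x=\langle w,v_a\rangle$. Using the values just before the move, put $b=\langle w,\zeta\rangle$ and $\nu=x+b$. Let $K=(A+ww^\top+sI)^{-1}$. By (6), $\|A^{1/2}w\|^2\le\bar\epsilon$. Also $KAK\preceq K\preceq I/s$, and the same holds with $(A+sI)^{-1}$ in place of $K$. Hence
$$\|KAw\|,\ \|(A+sI)^{-1}Aw\|\le\sqrt{\bar\epsilon/s}\le\frac1{2n}.\tag{10}$$

The move replaces $\xi$ by $\xi+xw$. From $K^{-1}\zeta=\xi+bw$ and $K^{-1}w=Aw+hw$ we obtain
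$$\zeta_{\rm new}=\zeta+(\nu-2b)Kw,\qquad Kw=\frac{w-KAw}h .$$
Thus
$$\zeta_{\rm new}=\Big(I-\frac2hww^\top\Big)\zeta+\frac{2b}hKAw+\nu Kw .$$
The first matrix has norm at most 1 because $h>1$. By (10), the second term has norm at most $\|\zeta\|/n$ and the third at most $2|\nu|/h$. With $\beta_{ia}=s^2|\nu|/h^{3/2}$, this reads
$$Z_{\rm new}\le(1+1/n)Z+2\beta_{ia}/\sqrt h .$$

Initially $Z=0$, and $h$ only decreases. Just before move $i$ we therefore have $\sqrt h\,Z\le6\sum_{j<i}\beta_{ja}$. Since $|x|\le|\nu|+\|\zeta\|$,
$$\sqrt h\,|x|\le\frac{h^2}{s^2}\big(\beta_{ia}+\sqrt h\,Z\big)\le\frac6{\delta^2}\sum_{j\le i}\beta_{ja}.\tag{11}$$

*Summing over $a$.* We have $Av_a=\xi+sv_a$ and $\xi=(A+sI)\zeta$. Taking inner products with $w$ gives $s\nu=w^\top Av_a-w^\top A\zeta$. By (10), $|w^\top A\zeta|\le\sqrt{\bar\epsilon/s}\,\|\xi\|$. Consequently
$$\beta_{ia}\le\frac{|w^\top Av_a|}{\sqrt h}+\sqrt{\bar\epsilon}\,\|Sv_a\| .$$

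Let $J=\sum_{a>k}\sqrt{\lambda_a/t}\;v_av_a^\top$. Since $A\preceq tP+2I$, we have $JAJ\preceq3I$, and so $\|JAw\|^2\le3\bar\epsilon$. Also $\sum_a\|Sv_a\|^2=\operatorname{Tr}S^2\le3n$. For every $i$, then,
$$\Big(\sum_{a>k}\beta_{ia}^2\Big)^{1/2}\le\sqrt{3\bar\epsilon}\,(1+\sqrt n)\le\sqrt{12n\bar\epsilon}.$$
By (11) and the triangle inequality, each player contributes at most $36\delta^{-4}n^2\cdot12n\bar\epsilon$ to $L$. ∎

## D Error Propagation with k Players

**Notation.** Let $\hat V_i=[\hat v_1,\dots,\hat v_i]$ and $R_i=\hat V_i^\top M\hat V_i$, with entries $R_{lj}$. Write $R_i=D_i+F_i$, where $D_i$ is the diagonal part. Let $U_i$ be the strictly upper triangular part of $F_i$.

Both upper bounds show that $\det R_i$ is nearly maximal. Lemma D.1, at the end of this appendix, converts this into angles.

### D.1 Proof of Theorem 4.1(a)

Define
$$b_j=(R_{lj}/\rho_l)_{l<j},\qquad o_j=\hat V_{j-1}^\top\hat v_j,\qquad q_j=\hat v_j-M_j\hat v_j/\mu_j,\qquad Q_i=[q_1,\dots,q_i].$$
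Note that $\rho_j\ge0.99\mu_j\ge0.99\lambda_k$. We prove by induction on $i\le k$ that
$$\|q_i\|^2\le2\epsilon,\qquad\sum_{j\le i}\|b_j\|^2\le49\,i\epsilon,\qquad\|\hat V_i\|^2\le2 .\tag{12}$$
The middle bound implies $\|F_i\|_F\le7\lambda_1\sqrt{2k\epsilon}\le0.099\lambda_k$. Assume (12) for all indices below $i$.

*The residual.* In this paragraph, omitted subscripts equal $i-1$. Put $Y=M\hat VD^{-1}$. The definitions of the $q_j$ say that
$$Y(I-UD^{-1})=(\hat V-Q)\operatorname{diag}(\mu_j/\rho_j).$$
Here $\|UD^{-1}\|\le0.1$ and $\|Q\|\le0.015$, so $\|Y\|\le2$. Expanding the product below shows that
$$M_i=(I-Y\hat V^\top)M(I-\hat VY^\top)-YFY^\top\succeq-0.4\lambda_kI .$$
So $N=I-M_i/\mu_i$ has spectrum in $[0,2]$. It follows that $\|q_i\|^2=\hat v_i^\top N^2\hat v_i\le2\hat v_i^\top N\hat v_i\le2\epsilon$.

*The correlations.* For $l<j\le i$, compute each of $\hat v_l^\top M_j\hat v_j$ and $\hat v_j^\top M_l\hat v_l$ once from (1) and once from the residual:
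$$-(F_{j-1}b_j)_l=\mu_j\big((o_j)_l-\hat v_l^\top q_j\big),$$
$$\rho_l(b_j)_l-(U_{j-1}^\top b_j)_l=\mu_l\big((o_j)_l-q_l^\top\hat v_j\big).$$
Divide by $\mu_j$ and $\mu_l$ respectively, and take norms over $l$:
$$\|o_j\|\le\|\hat V_{j-1}^\top q_j\|+0.1\|b_j\|,\qquad0.89\|b_j\|\le\|o_j\|+\|Q_{j-1}^\top\hat v_j\| .$$
Now take the Euclidean norm over $j\le i$. Since $\|\hat V_i\|^2\le\|\hat V_{i-1}\|^2+1\le3$, each residual term contributes at most $\|\hat V_i^\top Q_i\|_F\le\sqrt{6i\epsilon}$. Thus
$$\Big(\sum_{j\le i}\|b_j\|^2\Big)^{1/2}\le\frac{2\sqrt{6i\epsilon}}{0.79}\le7\sqrt{i\epsilon},\qquad\|\hat V_i^\top\hat V_i-I\|_F\le\sqrt2\,(\sqrt6+0.7)\sqrt{i\epsilon}<1 .$$
This proves (12).

*The determinant.* Now let omitted subscripts equal $j-1$. We have $R\succeq0.89\lambda_kI$ and $u_j=\rho_j-b_j^\top Db_j$. The Schur complement formula gives
$$\frac{\det R_j}{\det R_{j-1}}=\rho_j-b_j^\top DR^{-1}Db_j=u_j-b_j^\top(FR^{-1}F-F)b_j\ge\lambda_j\big(1-\epsilon-0.12\|b_j\|^2\big).$$
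By (12), $\det R_i\ge(1-7i\epsilon)\lambda_1\cdots\lambda_i$. Apply Lemma D.1 with $\eta=7\epsilon$. ∎

### D.2 Proof of Theorem 4.1(b)

We prescribe admissible moves until some player $j\le k$ has an admissible move orthogonal to $v_j$. That player takes it, and later players respond exactly.

*Case $\epsilon_0=1/(k\kappa^2)$.* Let $m=\lceil k/2\rceil-1\ge k/4$ and $\sigma=2/(\kappa\sqrt m)$, so that $2\sigma^2\le\epsilon$. Prescribe $\hat v_j\propto v_j+\sigma v_1$ for $2\le j\le m+1$, and $\hat v_j=v_j$ for the other $j<k$.

At turn $j$, the matrix $M_j$ preserves $E_{j-1}$ and agrees with $M$ on its orthogonal complement. If it has an eigenvalue of at least $\lambda_j$ on $E_{j-1}$, we are done. Otherwise $\mu_j=\lambda_j$, and the move $v_j$ is exact. For $2\le j\le m+1$ we have
$$v_1^\top M_jv_1\ge-\frac{m\sigma^2\lambda_1^2}{2\lambda_k}=-2\lambda_k\ge-\lambda_j .$$
The tilted move therefore earns at least $\lambda_j\frac{1-\sigma^2}{1+\sigma^2}\ge(1-\epsilon)\lambda_j$.

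Suppose that turn $k$ is reached, and let $x=m^{-1/2}\sum_{j=2}^{m+1}v_j-v_1\in E_{k-1}$. Then
$$x^\top M_kx=\frac1m\sum_{j=2}^{m+1}\Big[\lambda_j-\frac{(\lambda_j-2\lambda_k)^2}{\lambda_j+\sigma^2\lambda_1}\Big]\ge2\lambda_k=\lambda_k\|x\|^2 .$$
So player $k$ has a best response in $E_{k-1}$.

*Case $\epsilon_0=\gamma_i/i$.* Since $\kappa\ge2$, we have $\gamma_i\le1/4$. Hence $(1-\epsilon)^i\le e^{-2\gamma_i}\le\lambda_{i+1}/\lambda_i$. For $j\le i$, we keep the first $j-1$ players inside $T_j=E_{j-1}\oplus\mathbb Rv_{i+1}$. Let $\tau_j$ be the top eigenvalue of $M_j$ on $T_j$, with unit eigenvector $z$. Then $\tau_1=\lambda_{i+1}$ and $\mu_j=\max\{\tau_j,\lambda_j\}$.

If $\tau_j\ge(1-\epsilon)\lambda_j$, then $z\perp v_j$ is admissible and we are done. Otherwise, player $j$ chooses the unit vector $cv_j+sz$ with $s^2(\lambda_j-\tau_j)=\epsilon\lambda_j$, which earns $(1-\epsilon)\lambda_j$. We claim that $\tau_{j+1}\ge\tau_j/(1-\epsilon)$. This forces the process to end by turn $i$.

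Put $\rho=z^\top Mz\ge\tau_j$. If $\rho\ge\lambda_j$, test $M_{j+1}$ on the unit vector along $c\lambda_jz-s\rho v_j$. It incurs no new penalty, and its squared $v_j$ coordinate is at least $s^2$. So $\tau_{j+1}\ge\tau_j+\epsilon\lambda_j\ge\tau_j/(1-\epsilon)$. If $\rho\le\lambda_j$, test on $cz-sv_j$ to get
$$\tau_{j+1}\ge c^2\tau_j+s^2\lambda_j-\frac{c^2s^2(\lambda_j-\rho)^2}{c^2\lambda_j+s^2\rho}.$$
The right side increases with $\rho$ on $[\tau_j,\lambda_j]$. At $\rho=\tau_j$ it equals $\lambda_j\tau_j/(c^2\lambda_j+s^2\tau_j)=\tau_j/(1-\epsilon)$. ∎

### D.3 Proof of Corollary 4.2

Let $\vartheta=\theta g/(4k\lambda_1\sqrt\kappa)$ and $\epsilon=10^{-4}\vartheta^2\epsilon_0$. Suppose that the first $i-1$ outputs are admissible. Completing them by exact responses and applying Theorem 4.1(a) gives $\tan\theta_j\le\vartheta$ for $j<i$. Then $\tan\angle(w_j,v_j)\le\sqrt\kappa\,\vartheta$, and (2) gives
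$$\Big\|M_i-\sum_{a\ge i}\lambda_av_av_a^\top\Big\|\le k\lambda_1\sqrt\kappa\,\vartheta\le g/4 .$$
So $M_i$ has top gap at least $g_i/2$ and spectrum in $[-\lambda_i/4,\,5\lambda_i/4]$.

Before normalization, (4) multiplies each coordinate in the eigenbasis of $M_i$ by a number in $[\frac12,\frac32]$. The top multiplier exceeds the others by at least $\alpha_ig_i$. Each step therefore multiplies the tangent of the angle to the best response by at most $1-\frac23\alpha_ig_i$. With probability at least $1-p/k$, this tangent starts at $\mathcal O(k\sqrt d/p)$. Once it is below $\sqrt{\epsilon/2}$, the move is admissible. A union bound and a final use of Theorem 4.1(a) finish the proof. ∎

### D.4 Proof of Proposition 3.2

Let $C_j$ be the Gram matrix of $w_1,\dots,w_j$, and put $c_j=(\langle w_l,w_j\rangle)_{l<j}$. In the modified game, $u_j=\rho_j(1-2\|c_j\|^2)$. Interlacing still gives $u_j\ge(1-\epsilon)\lambda_j$.

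Assume inductively that $C_{j-1}\succeq\frac23I$ for all $j\le i$. Then
$$\frac{\det R_j}{\det R_{j-1}}=\rho_j\big(1-c_j^\top C_{j-1}^{-1}c_j\big)\ge u_j+\tfrac12\rho_j\|c_j\|^2\ge(1-\epsilon)\lambda_j\big(1+\tfrac12\|c_j\|^2\big).$$
By (13) below, $\det R_i\le\lambda_1\cdots\lambda_i$. It follows that
$$\|C_i-I\|_F^2=2\sum_{j\le i}\|c_j\|^2\le\frac{4i\epsilon}{1-i\epsilon}\le\frac19,$$
which continues the induction. We also obtain $\det R_i\ge(1-i\epsilon)\lambda_1\cdots\lambda_i$. Apply Lemma D.1 with $\eta=\epsilon$. ∎

**Lemma D.1 (Volume bounds angles).** *Let $\Gamma>0$. Suppose that unit vectors $\hat v_1,\dots,\hat v_k$ satisfy $\det R_i\ge(1-i\eta)\lambda_1\cdots\lambda_i$ for all $i\le k$. Then $\sin\theta_i\le3\sqrt{\eta/\Gamma}$ for all $i\le k$.*

*Proof.* We may assume $\eta<\Gamma\le1/k$, so the vectors are independent. Let $O$ be an orthonormal basis of the span of $\hat V_i$. Let $\Pi_i$ be the projector onto this span, and $\Theta_i$ its largest principal angle with $E_i$.

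By the Cauchy–Binet formula, $\det(O^\top MO)$ is a weighted average of the products $\prod_{a\in I}\lambda_a$ over sets $I$ of size $i$. The set $\{1,\dots,i\}$ has weight at most $\cos^2\Theta_i$. Every other product is at most $(1-\gamma_i)\lambda_1\cdots\lambda_i$. Also, $\det(\hat V_i^\top\hat V_i)\le1-\|\Pi_{i-1}\hat v_i\|^2$. Hence
$$\frac{\det R_i}{\lambda_1\cdots\lambda_i}\le\big(1-\|\Pi_{i-1}\hat v_i\|^2\big)\big(1-\gamma_i\sin^2\Theta_i\big).\tag{13}$$

So $\sin\Theta_i$ and $\|\Pi_{i-1}\hat v_i\|$ are both at most $\sqrt{\eta/\Gamma}$. The part of $\hat v_i$ orthogonal to $E_i$ has norm at most $\sin\Theta_i$. Its part in $E_{i-1}$ has norm at most $\|\Pi_{i-1}\hat v_i\|+\sin\Theta_{i-1}$. Adding these bounds proves the lemma. ∎
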